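\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bJ}{\mathbf{J}}

\title{\textbf{Mass imputation without ignorability: integrating survey data and self-selected big data by randomizing the questionnaire}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mass imputation completes a probability sample with values learned from big observational data. Its theory assumes that selection into the big data is ignorable, or follows a specified model. We show that, for a multipurpose file, randomization can replace these assumptions. The population is an arbitrary array of $M$ bounded variables on $N$ units. Selection may depend on this array in any way, provided that each unit has conditional inclusion probability at least $\kappa$. A survey of $n$ units measures at most $p$ of the variables, chosen at random. We construct a single imputed file of admissible records for which, in each domain, the mean squared error averaged over the variables is of order at most
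\[
\frac1n+\frac{\log(e/\kappa)}{p}+\frac1{N\kappa},
\]
whatever the value of $M$. The imputer need not know $\kappa$ or the domain. This rate is minimax optimal. When its first term dominates, complete-data confidence intervals are valid for all but a vanishing fraction of the variables. In contrast, nearest neighbor imputation and all other whole-record donor methods have worst-case error of order at least $1/\log N$.

\bigskip
\noindent\textit{Keywords}: Data fusion; Defensive forecasting; Design-based inference; Minimax rate; Nonignorable selection; Nonprobability sample.
\end{abstract}

\section{Introduction}

Statistical agencies now have access to files that record many variables on a large share of a population. The members of such a file often select themselves, and its size gives no protection from the resulting bias \citep{meng}. A probability sample has that protection but can afford far fewer variables. Mass imputation joins the two sources by learning from the big data how to fill in the variables that the survey omits. The completed survey file is then analyzed with its design weights, usually by many people with different purposes.

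\citet{rivers} proposed filling the file from nearest neighbors. \citet{yangkim} and \citet{ykh} developed this idea for big data covering a positive fraction of the population, with the aim of treating imputed values as observed under the weakest possible assumptions. Parametric and nonparametric regression versions are studied by \citet{kpcw} and \citet{cyk}, and \citet{liu} give conditions under which the matching bias is negligible. All of these results assume that selection is ignorable given the common variables, as does the universal adaptability of \citet{mkim}. The assumption cannot be tested from the two samples. Methods that retain point estimation without it either restrict the model \citep{lee} or measure the study variable in the probability sample \citep{kimtam,morikawa}. Relating an imputed variable to a variable collected only in the survey customarily needs a second untestable assumption, conditional independence \citep{dorazio}.

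For one prespecified variable, some assumption of this kind is unavoidable. A mass-imputed file, however, carries many variables, and selection cannot be strongly nonignorable for all of them at once. For a random unit, the selection indicator holds at most one bit of information, so few variables in a list can add much information about it to their predecessors. This is the reasoning behind the pinning lemma \citep{montanari,raghavendra}. It does not itself give a usable imputation, because conditioning on $p$ variables can take a number of donors exponential in $p$. We ask whether the observation can be turned into an imputed file, and how accurate that file can be.

Several earlier ideas bear on this question. \citet{altonji} and \citet{diegert} regard observed covariates as a random subset of all covariates, in order to calibrate sensitivity analyses. If only overall means are wanted and sampling errors are ignored, a bound like our Theorem~\ref{thm:budget} follows from the exponentiated gradient analysis of \citet{kivinen}, with units as experts and variables as trials. That route gives weights for one target population and does not give unit records. \citet{drineas} approximate an arbitrary matrix by an unconstrained real matrix, using rows and columns sampled with known probabilities. Our construction uses defensive forecasting \citep{vovk}, recently extended to data generation by \citet{farina}, together with the averaging of sequential predictions \citep{cesa}.

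In this paper, we construct an imputation that needs only positivity of selection. It returns records that satisfy all edit rules, and its guarantee holds in domains that the imputer never sees. We give finite-sample error bounds and a normal limit in $\S$\ref{sec:method}, and show in $\S$\ref{sec:opt} that no procedure has a better rate. To our knowledge, these are the first results of this kind for mass imputation under unrestricted nonignorable selection. In $\S$\ref{sec:other}, we show that nearest neighbor methods fall far short of the optimal rate, and give a computable rule that comes close to it. All proofs are in the Supplementary Material.

\section{Basic Setup}

\subsection{Notation: two data sources}

The finite population is $U=\{1,\ldots,N\}$, where $N\ge2$ is known. Unit $i$ has a fixed record $Y_i=(Y_i^1,\ldots,Y_i^M)$ in a known finite set $\Y\subset[0,1]^M$ of admissible records. There is no superpopulation model, and none of our upper bounds depends on $M$ or on $\Y$. The coordinates may include derived variables, such as indicators that an item is below a threshold or that several items fall in a cell of a table. The set $\Y$ encodes these logical relations and any edit rules.

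The parameters of interest are
\[
\mu_j(h)=\frac1N\sum_{i\in U}h_iY_i^j\qquad(j=1,\ldots,M),
\]
where $h\in[-1,1]^N$ is fixed. The choice $h\equiv1$ gives population means, and an indicator gives domain totals divided by $N$. Taking $h$ to be a variable collected only in the survey gives the cross moments needed for statistical matching. The analyst observes $h$ in the survey, but the imputer does not use it.

Sample A is a probability sample of size $n$ with known inclusion probabilities $\pi_i>0$. It measures at most $p\ge1$ of the $M$ variables, which serve as the covariates. Sample B is the big data source $B=\{i:\delta_i=1\}$, of size $N_B$, on which whole records are observed; see Table~\ref{tab:data}. The samples may overlap, and we need neither record linkage nor the membership indicator in Sample A. Given imputed records $Y_i^*$, the mass imputation estimator is
\begin{equation}
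\hat\mu_j(h)=\frac1N\sum_{i\in A}\pi_i^{-1}h_iY_i^{*j}.\label{eq:est}
\end{equation}

\begin{table}[ht]
\centering
\caption{Data structure, with $\surd$ for observed and ? for unobserved.}\label{tab:data}
\medskip
\begin{tabular}{lcccc}
\hline
 & Weight & Domain $h$ & Measured variables & Other variables\\
\hline
Sample A & $\surd$ & $\surd$ & $\surd$ & ?\\
Sample B & ? & ? & $\surd$ & $\surd$\\
\hline
\end{tabular}
\end{table}

\subsection{Assumptions}

\begin{assumption}[Positivity]\label{as:pos}
There is $\kappa\in(0,1]$ such that $P(\delta_i=1\mid\delta_l,\ l\ne i)\ge\kappa$ almost surely, for every $i\in U$.
\end{assumption}

Since the population is fixed, the law of $(\delta_1,\ldots,\delta_N)$ may depend arbitrarily on all records and on $h$. Assumption~\ref{as:pos} covers independent selection with any unit-specific probabilities of at least $\kappa$, and it also allows dependence between units. In the model of \citet{yangkim} with independent units, it follows from their ignorability and common support conditions when $N/N_B=O(1)$.

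\begin{assumption}[Sampling design]\label{as:des}
Sample A is drawn independently of Sample B and of the randomization used for imputation. For some constant $D$, the design variance of $N^{-1}\sum_{i\in A}\pi_i^{-1}y_i$ is at most $D/n$ for every $y\in[-1,1]^N$.
\end{assumption}

Simple random sampling satisfies the variance condition with $D=1$.

\section{Methodology}\label{sec:method}

\subsection{Defensive imputation}

We first describe the method for a list of variables revealed one at a time. Let $\bJ=(J_1,\ldots,J_T)$ have a known distribution $\nu$ on $\{1,\ldots,M\}^T$, independently of both samples. At stage $t$, the variables $\bJ_{<t}=(J_1,\ldots,J_{t-1})$ have been measured, and a whole record must be imputed without knowledge of the rest of the list. The records compatible with the measurements on $y$ form the set
\[
C(y,\bj_{<t})=\{z\in\Y:z^{j_l}=y^{j_l}\text{ for all }l<t\}.
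\]

The inverse selection probabilities are unknown and cannot be estimated. We therefore make the imputation residuals small under all plausible reweightings of the big data at once. Let $\U_k$ be the set of vectors in $\{-1,0,1\}^N$ with exactly $k$ nonzero entries, and fix $\gamma\ge1$. Let $E_*$ denote integration over a triple $(u,v,\bj)$ generated as follows. An integer $k\in\{1,\ldots,N\}$ has probability proportional to $2^{-k}$. Given $k$, the vector $u$ is uniform on $\U_k$, and $v_1,\ldots,v_T$ are $\N(0,4\gamma/k)$, all independently. The list $\bj$ has law $\nu$ and is independent of $(u,v)$. Finally, put
\[
\psi(a,r)=\exp(ar-a^2/8).
\]
The method has three steps.

\begin{description}
\item[Step 1.] Resample the big data. Given $B$, draw $I_1,\ldots,I_N$ independently, with $I_s=i$ with probability $1/(2N)$ for each $i\in B$, and $I_s=0$, a blank, otherwise.

\item[Step 2.] Fit $N$ imputation rules in turn, starting from the function $W_0(u,v,\bj)=1$. Given $W_{s-1}$, rule $s$ is defined recursively over $t=1,\ldots,T$. For each $y\in\Y$ and each $\bj_{<t}$ of positive probability, let $m_{st}(y,\bj_{<t})$ minimize
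\begin{equation}
\max_{z\in C(y,\bj_{<t})}E_*\Big[W_{s-1}\prod_{l<t}\psi\{u_sv_l,r_{sl}(y,\bj)\}\times\psi(u_sv_t,z^{j_t}-m^{j_t})\ \Big|\ \bj_{<t}\Big]\label{eq:rule}
\end{equation}
over $m$ in the convex hull of $C(y,\bj_{<t})$, and define the residual
\[
r_{st}(y,\bj)=y^{j_t}-m_{st}(y,\bj_{<t})^{j_t}.
\]
The problem (\ref{eq:rule}) involves $y$ only through its coordinates in $\bj_{<t}$, and ties are broken by a fixed convention with the same property. Set $R_{st}(\bj)=r_{st}(Y_{I_s},\bj)$, or $R_{st}(\bj)=0$ if $I_s=0$, and update
\[
W_s=W_{s-1}\prod_{t=1}^T\psi\{u_sv_t,R_{st}(\bj)\}.
\]

\item[Step 3.] To impute unit $i$ at stage $t$, draw $s$ uniformly from $\{1,\ldots,N\}$. Then draw $Y_{i,t}^*$ from a distribution on $C(Y_i,\bJ_{<t})$ with mean $m_{st}(Y_i,\bJ_{<t})$. These draws are independent across units.
\end{description}

A pair $(u,v)$ represents a bet that the residuals have a systematic sign pattern over a group of resampled units and a combination of variables. The function $W_s$ is the capital earned by this bet, and Step 2 prevents the average capital from growing. Every imputed record is admissible and agrees with the measured values.

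\subsection{Error bounds and asymptotic results}

Step 3 is carried out only on Sample A, but it is defined for every unit of $U$. The imputation error for the next variable in the list is
\[
e_t(h)=\frac1N\sum_{i\in U}h_i\big(Y_{i,t}^{*J_t}-Y_i^{J_t}\big).
\]
Expectations below are over the samples and the auxiliary randomization, with the population held fixed.

\begin{theorem}\label{thm:budget}
Under Assumption~\ref{as:pos}, for every population, every $\nu$ and every $h\in[-1,1]^N$,
\[
\sum_{t=1}^TE\{e_t(h)^2\}\le\frac12\Big(1+\frac1\gamma\Big)^2\Big(\log\frac1\kappa+5\Big)+\frac{57\gamma T}{N\kappa}.
\]
\end{theorem}

The last term is the ordinary sampling error of the big data, of order $1/(N\kappa)$ per variable. The first term does not grow with $T$. Thus nonignorable selection has a fixed total of squared bias to spread over all variables in the list. Randomizing the questionnaire makes it unlikely that much of this total falls on the variable under study.

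Let $q_1,\ldots,q_M$ be nonnegative weights with sum one, expressing the importance of the variables. Draw $\tau$ uniformly from $\{\lfloor p/2\rfloor,\ldots,p\}$, draw $J_1,\ldots,J_\tau$ independently from $q$, and measure these variables on all of Sample A. Apply Steps 1--3 with $T=p+1$, $\nu=q^{\otimes T}$ and $\gamma=1$, and release $Y_i^*=Y_{i,\tau+1}^*$ for $i\in A$. Write $\mu_j^*(h)=N^{-1}\sum_{i\in U}h_iY_i^{*j}$ and
\[
\eta=\frac{4\log(1/\kappa)+20}{p}+\frac{114}{N\kappa}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:pos} and \ref{as:des}, for every population and every $h\in[-1,1]^N$,
\[
\sum_{j=1}^Mq_jE\{\mu_j^*(h)-\mu_j(h)\}^2\le\eta,
\qquad
\sum_{j=1}^Mq_jE\{\hat\mu_j(h)-\mu_j(h)\}^2\le\frac Dn+\eta.
\]
\end{theorem}

The same file serves every $h$, so Theorem~\ref{thm:main} dispenses with conditional independence as well as ignorability. It also involves no smoothness condition, and the bound improves as the number of covariates grows.

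We next recover the central conclusion of \citet{yangkim}, that imputed values can be analyzed as if they had been observed. Consider a sequence of problems with $n\to\infty$, binary variables, and domain indicators $h\in\{0,1\}^N$. Let Sample A be a stratified simple random sample with a fixed number $H$ of strata, whose population and sample shares are bounded away from zero. Let $V_j/n$ be the design variance of the Horvitz--Thompson estimator based on the true values $h_iY_i^j$. Let $\hat V_j/n$ be the usual stratified variance estimator, computed from the imputed values.

\begin{theorem}\label{thm:clt}
In this setting, suppose that Assumptions~\ref{as:pos} and \ref{as:des} hold and $n\eta\to0$. There are sets $\mathcal G_n\subset\{1,\ldots,M\}$ with $\sum_{j\in\mathcal G_n}q_j\to1$ such that, along every sequence $j=j_n\in\mathcal G_n$ with $\liminf V_j>0$,
\[
(n/V_j)^{1/2}\{\hat\mu_j(h)-\mu_j(h)\}\to\N(0,1)
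\]
in distribution, and $\hat V_j/V_j\to1$ in probability.
\end{theorem}

\begin{remark}[Undercoverage]
The proof of Theorem~\ref{thm:budget} uses Assumption~\ref{as:pos} only for units with $h_i\ne0$. If a fraction $\alpha$ of the units violate the assumption, splitting $h$ shows that Theorem~\ref{thm:main} holds with $\eta$ replaced by $(\eta^{1/2}+\alpha)^2$. The method does not use $\kappa$, so it attains this bound for the best pair $(\kappa,\alpha)$.
\end{remark}

\section{Optimality}\label{sec:opt}

We compare the method with a much larger class. A \emph{procedure} sees all the $\delta_i$ and the labeled records of Sample B. It then measures entries $Y_i^j$ one at a time, in any adaptive or randomized way that involves at most $n$ units and at most $p$ variables. It returns estimates $\tilde\mu_j$ of the overall means $\mu_j(1)$, and need not produce a file. The suprema below are over populations with $\Y=\{0,1\}^M$ and over independent selection mechanisms satisfying Assumption~\ref{as:pos}.

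\begin{theorem}\label{thm:lower}
(i) There is an absolute constant $c_0>0$ such that, if $M\ge2p$, $n\le N/4$ and $\kappa\le1/4$, every procedure satisfies
\[
\sup\frac1M\sum_{j=1}^ME\{\tilde\mu_j-\mu_j(1)\}^2\ge c_0\min\Big\{1,\ \frac1n+\frac{\log(1/\kappa)}p+\frac1{N\kappa}\Big\}.
\]
(ii) Let $M=T$, $\bJ=(1,\ldots,T)$ and $\epsilon>0$. For all sufficiently small $\kappa$, all $T\ge T_0(\kappa)$ and all $N$, every method that imputes variable $t$ from Sample B and the earlier variables satisfies
\[
\sup\sum_{t=1}^TE\{e_t(1)^2\}\ge\Big(\frac12-\epsilon\Big)\log\frac1\kappa.
\]
\end{theorem}

Part (i) and Theorem~\ref{thm:main} determine the minimax rate in $n$, $p$, $N$ and $\kappa$ jointly. Admissible records, unknown domains, dependent selection and the absence of linkage together cost only a constant factor. If $n\to\infty$ and $n\eta\to\infty$, no procedure has worst-case average mean squared error of order $1/n$, so the condition in Theorem~\ref{thm:clt} is at the right scale. Part (ii) shows that the coefficient $1/2$, which Theorem~\ref{thm:budget} approaches as $\gamma$ grows, cannot be reduced.

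\section{Other imputation techniques}\label{sec:other}

\subsection{Nearest neighbor and other donor methods}

A \emph{donor method} measures at most $p$ variables. For each $i\in A$, it fills the remaining variables from one convex combination $\sum_{l\in B}\omega_{il}Y_l$, whose weights may depend on the data in any way. If $B$ is empty, it uses any values in $[0,1]$. This class contains nearest neighbor and $k$ nearest neighbor imputation with any distance, and fractional hot deck imputation of whole records.

\begin{theorem}\label{thm:donor}
Let $d=\lceil16\log N\rceil$, and let $M\ge8p$ be a multiple of $d$. Suppose that the $\delta_i$ are independent fair coin flips and that Assumption~\ref{as:des} holds. There is a population of binary records on which every donor method has, for some $h\in\{-1,1\}^N$,
\[
\frac1M\sum_{j=1}^M\big[E\{\hat\mu_j(h)\}-\mu_j(h)\big]^2\ge\frac1{1024\,d}.
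\]
\end{theorem}

Thus a donor method needs $N$ to be exponential in $n$ before it can be root-$n$ accurate for every $h$, even under completely random selection. For fixed $\kappa$, Theorem~\ref{thm:clt} requires of $N$ only that $n/N\to0$. An optimal imputation must create records that do not occur in the big data.

\subsection{A computable rule}

Step 2 integrates over exponentially many bets. For binary variables without edit rules, matrix exponentials can take its place, in the manner of the matrix balancing algorithm of \citet{zouzias}. Fix a list $\bj$ of length $T$, and put $L=N+T$ and $\theta=(2L^{-1}\log L)^{1/2}$. Let $\mathsf E_{a,b}$ be the $L\times L$ matrix with a one in position $(a,b)$ and zeros elsewhere.

\begin{description}
\item[Step 2$'$.] Let $\Omega_0=0$. To apply rule $s$ to a record $y$, start from $\Omega=\Omega_{s-1}$. For $t=1,\ldots,T$, predict $m_{st}=1$ if $(e^{\Omega})_{s,N+t}>0$ and $m_{st}=0$ otherwise, set $r_{st}=y^{j_t}-m_{st}$, and add
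\[
\theta r_{st}(\mathsf E_{s,N+t}+\mathsf E_{N+t,s})-\tfrac12\theta^2(\mathsf E_{s,s}+\mathsf E_{N+t,N+t})
\]
to $\Omega$. Let $\Omega_s$ be the final matrix for $y=Y_{I_s}$, or $\Omega_s=\Omega_{s-1}$ if $I_s=0$.
\end{description}

Now measure $p$ variables drawn independently from $q$, and keep their observed values. To impute another variable $j$, insert it into the measured list at a uniformly random position $t\in\{1,\ldots,p+1\}$, and run Steps 1 and 2$'$ with that list. Give each unit the prediction $m_{st}$, with $s$ drawn uniformly and independently across units. This takes $O\{(N+n)p\}$ matrix exponentials per variable.

\begin{theorem}\label{thm:fast}
Under Assumptions~\ref{as:pos} and \ref{as:des}, with $\Y=\{0,1\}^M$, this rule satisfies, for every $h\in[-1,1]^N$,
\[
\sum_{j=1}^Mq_jE\{\hat\mu_j(h)-\mu_j(h)\}^2\le\frac Dn+\frac{37\log(N+p+1)}{\kappa}\Big(\frac1p+\frac1N\Big).
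\]
\end{theorem}

When $\kappa$ is fixed, as in \citet{yangkim}, this is the minimax rate up to one logarithmic factor.

\section{Discussion}

Random selection of units frees survey inference from a model for the population. Our results show that random selection of variables can free a multipurpose imputed file from a model for selection into the big data, and they determine the accuracy that can be guaranteed.

The guarantee is an average over variables. It does not identify which variables are badly imputed, so a variable of overriding importance should still be measured directly. Root-$n$ inference in the worst case also requires more measured variables than sampled units. This is plausible for automated measurements, but not for an interview, where the term of order $1/p$ dominates. Theorem~\ref{thm:lower} shows that this limitation belongs to the problem. We have not optimized the additive constants or studied numerical performance. We leave open whether the optimal dependence on $\kappa$ can be attained in polynomial time, and what is gained by giving different respondents different questions, as in the designs of \citet{raghunathan}.

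\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs}

Throughout, $\|\cdot\|$ is the Euclidean norm, and $R(\bj)$ is the $N\times T$ matrix with entries $R_{st}(\bj)\in[-1,1]$.

\subsection{Proof for Theorem \ref{thm:budget}}

The first lemma controls the training residuals on every signed subset of rows. It holds for every realization of Step 1.

\begin{lemma}\label{lem:train}
For $1\le k\le N$, let $Q_k(\bj)=k^{-1}\max_{u\in\U_k}\|R(\bj)^\top u\|$. For every sequence $I_1,\ldots,I_N$,
\[
E_*\{Q_k(\bj)^2\}\le\frac12\Big(1+\frac1\gamma\Big)\Big\{\log\frac{4eN}k+\frac{T\log(1+\gamma)}{2k}\Big\}.
\]
\end{lemma}

\noindent\emph{Proof.}
We first show that $E_*(W_N)\le1$. Fix $s$, $t$, $y$ and $\bj_{<t}$, and write $C=C(y,\bj_{<t})$. Let $F(m,z)$ be the conditional expectation in (\ref{eq:rule}), and let $F_0$ be the same expectation without its last factor. Since $0<\psi(a,r)\le e^2$ for $|r|\le1$, the function $F$ is finite and continuous. It is convex in $m$.

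Hoeffding's lemma states that $E\psi(a,Z-EZ)\le1$ for every real $a$ and every random variable $Z\in[0,1]$ \citep{hoeffding}. Hence, if $P$ is a distribution on $C$ with mean $m_P$, then $\sum_zP(z)F(m_P,z)\le F_0$. The minimax theorem for continuous convex--concave functions on compact convex sets \citep{sion} gives
\[
\min_m\max_{z\in C}F(m,z)=\max_P\min_m\sum_{z\in C}P(z)F(m,z)\le F_0.
\]
As $y\in C$, we have $F\{m_{st}(y,\bj_{<t}),y\}\le F_0$. Averaging over $\bj_{<t}$,
\[
E_*\Big[W_{s-1}\prod_{l\le t}\psi\{u_sv_l,r_{sl}(y,\bj)\}\Big]\le E_*\Big[W_{s-1}\prod_{l<t}\psi\{u_sv_l,r_{sl}(y,\bj)\}\Big].
\]
Taking $y=Y_{I_s}$ and $t=T,\ldots,1$ yields $E_*(W_s)\le E_*(W_{s-1})$. The same holds for a blank, because $\psi(a,0)\le1$. Thus $E_*(W_N)\le1$.

For $u\in\U_k$, we have $W_N=\exp\{u^\top R(\bj)v-k\|v\|^2/8\}$. Its Gaussian integral over $v$ equals
\[
(1+\gamma)^{-T/2}\exp\Big\{\frac{2\gamma\|R(\bj)^\top u\|^2}{k(1+\gamma)}\Big\}.
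\]
Each $u\in\U_k$ has probability at least $4^{-k}\binom Nk^{-1}\ge(4eN/k)^{-k}$. Keeping only the maximizing $u$ for each $\bj$, we obtain
\[
E_*\exp\Big\{\frac{2\gamma k}{1+\gamma}Q_k(\bj)^2\Big\}\le\Big(\frac{4eN}k\Big)^k(1+\gamma)^{T/2}.
\]
Jensen's inequality completes the proof. \hfill$\Box$

\medskip
The second lemma shows that every population unit keeps a chance of being the next one resampled. Here we do not condition on $B$.

\begin{lemma}\label{lem:hazard}
If unit $i$ satisfies Assumption~\ref{as:pos}, then $\lambda_{si}=P(I_s=i\mid I_1,\ldots,I_{s-1})\ge\kappa/(6N)$.
\end{lemma}

\noindent\emph{Proof.}
Given $B$, the likelihood of $I_1,\ldots,I_{s-1}$ has a factor $\delta_l/(2N)$ for each draw of a label $l$, and a factor $1-N_B/(2N)$ for each blank. Fix $\delta_l$ for $l\ne i$, and let $\ell_0$ and $\ell_1$ be the likelihoods for $\delta_i=0$ and $\delta_i=1$. Changing $\delta_i$ from $0$ to $1$ lowers no factor of the first kind, and multiplies each factor of the second kind by at least $N/(N+1)$. Hence $\ell_0\le(1+1/N)^N\ell_1\le e\ell_1$. With $a=P(\delta_i=1\mid\delta_l,\ l\ne i)\ge\kappa$, Bayes' formula gives
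\[
P(\delta_i=1\mid\delta_l,\ l\ne i;\ I_1,\ldots,I_{s-1})=\frac{a\ell_1}{a\ell_1+(1-a)\ell_0}\ge\frac\kappa e.
\]
Therefore $\lambda_{si}=P(\delta_i=1\mid I_1,\ldots,I_{s-1})/(2N)\ge\kappa/(2eN)$. \hfill$\Box$

\medskip
We now pass from the training residuals to the population. Let $U_0=\{i:h_i\ne0\}$ and $b=6/(N\kappa)$. If $I_s=i\in U_0$, put $g_s=1/(N^2\lambda_{si})$ and $w_s=h_ig_s$. Otherwise put $g_s=w_s=0$. Let $G=\sum_sg_s$. These weights are used only in the analysis.

\begin{lemma}\label{lem:transfer}
We have $|w_s|\le g_s\le b$, $E\|w\|^2\le b$, $E(G-1)_+^2\le b$, and
\begin{equation}
\sum_{t=1}^TE\{e_t(h)^2\}\le\Big[\{E\|R(\bJ)^\top w\|^2\}^{1/2}+(Tb)^{1/2}\Big]^2+\frac T{4N}.\label{eq:transfer}
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Lemma~\ref{lem:hazard} gives $g_s\le b$. Given $I_1,\ldots,I_{s-1}$, the mean of $g_s$ is the constant $|U_0|/N^2\le1/N$, so $E(g_s^2)\le b/N$. It follows that $E\|w\|^2\le b$, $E(G)\le1$ and $\var(G)\le b$. This proves the first three claims.

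For a fixed list $\bj$, let $r_s(y,\bj)\in[-1,1]^T$ be the residual vector of rule $s$, and put
\[
\beta(\bj)=\frac1{N^2}\sum_{s=1}^N\sum_{i\in U}h_ir_s(Y_i,\bj).
\]
The function $r_s$ is determined by $I_1,\ldots,I_{s-1}$. Writing $R_s(\bj)$ for row $s$ of $R(\bj)$, we therefore have
\[
E\{w_sR_s(\bj)\mid I_1,\ldots,I_{s-1}\}=\frac1{N^2}\sum_{i\in U}h_ir_s(Y_i,\bj).
\]
So $R(\bj)^\top w-\beta(\bj)$ is a sum of martingale differences, and
\[
E\|R(\bj)^\top w-\beta(\bj)\|^2\le\sum_sE\|w_sR_s(\bj)\|^2\le Tb.
\]
The same bound holds for $\bJ$, which is independent of Step 1. Given $\bJ$ and Step 1, the error $e_t(h)$ has mean $-\beta_t(\bJ)$. It is an average of $N$ independent terms, each with range at most one, so its conditional variance is at most $1/(4N)$. Minkowski's inequality now gives (\ref{eq:transfer}). \hfill$\Box$

\medskip
We can now prove the theorem. If $b>1$, it follows from $|e_t(h)|\le1$. Otherwise let $k=\lfloor1/b\rfloor$, so that $1/(2b)\le k\le\min(1/b,N)$. The convex hull of $\U_k$ is $\{x:\|x\|_\infty\le1,\ \|x\|_1\le k\}$, and it contains $kw/\max(1,G)$. Since $Q_k\le T^{1/2}$,
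\[
\|R(\bJ)^\top w\|\le\max(1,G)\,Q_k(\bJ)\le Q_k(\bJ)+(G-1)_+T^{1/2}.
\]
By Lemma~\ref{lem:train},
\[
E\{Q_k(\bJ)^2\}\le\Lambda:=\frac12\Big(1+\frac1\gamma\Big)\Big\{\log\frac{48e}\kappa+Tb\log(1+\gamma)\Big\}.
\]
Lemma~\ref{lem:transfer} then yields
\[
\sum_{t=1}^TE\{e_t(h)^2\}\le\{\Lambda^{1/2}+2(Tb)^{1/2}\}^2+\frac T{4N}
\le\Big(1+\frac1\gamma\Big)\Lambda+4(1+\gamma)Tb+\frac T{4N}.
\]
We have $\log(48e)<5$, and $\log(1+\gamma)\le0.7\gamma$ for $\gamma\ge1$. The terms proportional to $T$ thus sum to at most $9.4\gamma Tb+T/(4N)\le57\gamma T/(N\kappa)$. \hfill$\Box$

\subsection{Proof for Theorem \ref{thm:main}}

Extend the questionnaire to a list $J_1,\ldots,J_{p+1}$ of independent draws from $q$, independent of $\tau$. The records imputed at stage $t$ are independent of $J_t$. Hence
\[
\sum_jq_jE\{\mu_j^*(h)-\mu_j(h)\}^2=\sum_tP(\tau=t-1)E\{e_t(h)^2\}\le\frac2{p+2}\sum_{t=1}^{p+1}E\{e_t(h)^2\}.
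\]
By Theorem~\ref{thm:budget} with $\gamma=1$, this is at most $\eta$. Sample A is independent of the imputed population $\{Y_i^*:i\in U\}$. Given that population, $\hat\mu_j(h)$ has mean $\mu_j^*(h)$ and variance at most $D/n$, which proves the second bound. \hfill$\Box$

\subsection{Proof for Theorem \ref{thm:clt}}

Let stratum $g$ have population size $N_g$ and sample size $n_g$. Let $h^{(g)}$ equal $h$ on this stratum and zero elsewhere, and put
\[
\Delta_j=n\sum_{g=1}^HE\{\mu_j^*(h^{(g)})-\mu_j(h^{(g)})\}^2,\qquad\mathcal G_n=\{j:\Delta_j\le(n\eta)^{1/2}\}.
\]
Theorem~\ref{thm:main} gives $\sum_jq_j\Delta_j\le Hn\eta$. By Markov's inequality, $\sum_{j\notin\mathcal G_n}q_j\le H(n\eta)^{1/2}\to0$.

Take $j\in\mathcal G_n$. Then $n^{1/2}\{\mu_j^*(h)-\mu_j(h)\}\to0$ in probability. Also $P_g^*-P_g\to0$ in probability, where $P_g$ and $P_g^*$ are the stratum means of $h_iY_i^j$ and $h_iY_i^{*j}$. Now
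\[
V_j=\sum_{g=1}^H\frac n{n_g}\Big(\frac{N_g}N\Big)^2\frac{N_g-n_g}{N_g-1}P_g(1-P_g),
\]
with bounded coefficients. Let $V_j^*$ be the same expression with $P_g^*$ in place of $P_g$. Then $V_j^*-V_j\to0$ in probability.

Given the imputed population, $\hat\mu_j(h)$ has mean $\mu_j^*(h)$ and variance $V_j^*/n$. It is a sum of independent hypergeometric counts with coefficients of order $1/n$. A hypergeometric count has the law of a sum of independent Bernoulli variables \citep{vatutin}. By the Berry--Esseen theorem, the standardized conditional distribution function is therefore within $O\{(nV_j^*)^{-1/2}\}$ of the standard normal. The normal limit follows from Slutsky's theorem. Finally, the sample stratum means differ from the $P_g^*$ by $O_p(n^{-1/2})$, so $\hat V_j-V_j\to0$ in probability. \hfill$\Box$

\subsection{Proof for Theorem \ref{thm:lower}}

We bound the supremum below by averages over random populations and selection mechanisms. Write $\mathcal R$ for the supremum in part (i). Two of the bounds use the following facts about the beta-binomial law. Let $\vartheta$ be uniform on $(0,1)$, and let $L$ values be independent Bernoulli$(\vartheta)$ given $\vartheta$. If $\ell$ of them are observed, their sum $x$ is uniform on $\{0,\ldots,\ell\}$. The conditional variance of the sum of all $L$ values is
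\begin{equation}
\hat\vartheta(1-\hat\vartheta)\frac{(L-\ell)(L+2)}{\ell+3},\qquad\hat\vartheta=\frac{x+1}{\ell+2}.\label{eq:bb}
\end{equation}
With probability at least $4/5$, we have $\hat\vartheta\in[0.1,0.9]$ and so $\hat\vartheta(1-\hat\vartheta)\ge0.09$.

\paragraph{The term $1/n$.}
Let all $M$ variables be equal, and let the $\delta_i$ be fair coins. Let the common value be Bernoulli$(1/2)$ for members of $B$ and Bernoulli$(\vartheta)$ for nonmembers. Given $\vartheta$ and the population, the $\delta_i$ are independent with probabilities at least $1/3$, so Assumption~\ref{as:pos} holds. The $L=N-N_B$ nonmembers are exchangeable, and we only help the procedure by showing it exactly $\min(n,L)$ of them. By (\ref{eq:bb}) and Jensen's inequality,
\begin{equation}
\mathcal R\ge0.072\,\frac{E\{(L-n)_+(L+2)\}}{(n+3)N^2}\ge\frac{0.009}{n+3}.\label{eq:low1}
\end{equation}

\paragraph{The term $1/(N\kappa)$.}
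Let the $\delta_i$ be independent Bernoulli$(\kappa)$, independent of the population. Generate the $M$ variables independently, each with its own $\vartheta_j$. Given everything seen by the procedure, a variable that was never measured has its conditional law given Sample B. Given $B$, the expected number of variables with $\hat\vartheta_j\in[0.1,0.9]$ is at least $4M/5$, and at most $M/2$ variables are measured. By (\ref{eq:bb}) with $L=N$ and $\ell=N_B$, and Jensen's inequality,
\begin{equation}
\mathcal R\ge0.027\,E\Big\{\frac{(N-N_B)(N+2)}{(N_B+3)N^2}\Big\}\ge\frac{0.027(1-\kappa)}{N\kappa+3}.\label{eq:low2}
\end{equation}

\paragraph{A construction with hidden signs.}
Let $\xi$ be a random vector in $\{-1,1\}^K$ whose density $f$ with respect to the uniform law is at most $F$, and let $\rho\in(0,1)$. Draw $\sigma$ uniformly from $\{-1,1\}^K$. Independently for each unit, draw $\delta_i$ from Bernoulli$(\rho)$ and a copy $\xi_i$ of $\xi$. Let $Z_i$ be uniform on $\{-1,1\}^K$ if $\delta_i=1$, and let $Z_i^c=\sigma_c\xi_i^c$ for $c=1,\ldots,K$ if $\delta_i=0$. Given $\sigma$ and all the $Z_i$, the $\delta_i$ are independent with probabilities
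\[
\frac{\rho}{\rho+(1-\rho)f(\sigma_1Z_i^1,\ldots,\sigma_KZ_i^K)}\ge\frac\rho F.
\]
The population mean of $(1+Z_i^c)/2$ equals a function of Sample B plus $\sigma_ca_c$, where
\[
a_c=\frac1{2N}\sum_{i\in U}(1-\delta_i)\xi_i^c,\qquad E(a_c)=\frac{1-\rho}2E(\xi^c),\qquad\var(a_c)\le\frac1{4N}.
\]
The vector $\sigma$ is independent of Sample B and the $\xi_i$ jointly.

\paragraph{The term $\log(1/\kappa)/p$.}
Take $K=2p$, $\rho=1/2$ and $k=\min[K,\lfloor\log_2\{1/(2\kappa)\}\rfloor]\ge1$. Split the $K$ coordinates into $k$ nonempty blocks of size at most $2K/k$. To generate $\xi$, draw uniform signs and reverse every block whose sum is negative. We may take $F=2^k$, and then $\rho/F\ge\kappa$. A sum $S$ of $\ell$ uniform signs has $E|S|\ge(ES^2)^{3/2}/(ES^4)^{1/2}\ge(\ell/3)^{1/2}$. Hence $E(\xi^c)\ge\{k/(6K)\}^{1/2}$ and $(Ea_c)^2\ge k/(96K)$.

Let the record contain $\lfloor M/K\rfloor\ge M/(2K)$ copies of each $(1+Z_i^c)/2$, with any remaining variables equal to zero. Give the procedure all the $\xi_i$. Measuring copies of coordinate $c$ then reveals only $\sigma_c$. At least $K/2$ signs are never revealed, and they remain uniform given everything seen. For each such $c$, the corresponding population mean has conditional variance $a_c^2$. Using $a_c^2\ge(Ea_c)^2/2-(a_c-Ea_c)^2$, we get
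\begin{equation}
\mathcal R\ge\frac1{2K}E\sum_{c\text{ unrevealed}}a_c^2\ge\frac k{768K}-\frac1{8N}.\label{eq:low3}
\end{equation}
By (\ref{eq:low2}), $1/N$ is at most an absolute constant times $\mathcal R$. Also $k/K$ is at least an absolute constant times $\min\{1,\log(1/\kappa)/p\}$. Combining (\ref{eq:low1})--(\ref{eq:low3}) proves part (i).

\paragraph{Part (ii).}
Let $\Phi$ be the standard normal distribution function. For small $\kappa$, define $z>1$ by $\kappa=\{1-\Phi(z)\}/(2z)$. Then $z^2\sim2\log(1/\kappa)$ as $\kappa\to0$. Use the construction with $K=T$, $\rho=1/z$ and $Y_i^t=(1+Z_i^t)/2$, taking $\xi$ uniform on the sign vectors with sum at least $zT^{1/2}$. For large $T$, the central limit theorem allows $F=2/\{1-\Phi(z)\}$, so that $\rho/F=\kappa$. By symmetry, $E(\xi^t)\ge zT^{-1/2}$.

The sign $\sigma_t$ is independent of Sample B, $a_t$ and the values imputed at stage $t$, jointly. On average over the construction, therefore,
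\[
\sum_{t=1}^TE\{e_t(1)^2\}\ge\sum_{t=1}^TE(a_t^2)\ge\frac{(1-1/z)^2z^2}4=\Big\{\frac12-o(1)\Big\}\log\frac1\kappa.
\]
This proves part (ii). \hfill$\Box$

\subsection{Proof for Theorem \ref{thm:donor}}

By Hoeffding's inequality, two independent uniform vectors in $\{-1,1\}^d$ have inner product above $d/2$ with probability at most $e^{-d/8}\le N^{-2}$. So there are $N$ such vectors with all pairwise inner products at most $d/2$. Repeat each coordinate $M/d$ times to obtain $Z_i\in\{-1,1\}^M$, and put $Y_i=(1+Z_i)/2$. Let $c(j)$ be the coordinate copied by variable $j$, and let $h^c\in\{-1,1\}^N$ list coordinate $c$ over the units.

Write $Z_i^*=2Y_i^*-1$. If $i\notin B$ and $B$ is nonempty, a convex combination of the $Z_l$ with $l\in B$ has inner product at most $M/2$ with $Z_i$. Restoring the measured variables adds at most $2p\le M/4$. Hence, for such $i\in A$,
\[
\frac1M\sum_jh_i^{c(j)}(Y_i^j-Y_i^{*j})=\frac1{2M}\sum_j(1-Z_i^jZ_i^{*j})\ge\frac18.
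\]
The same quantity is nonnegative for all other $i\in A$. The event that $i\notin B$ and $B$ is nonempty has probability at least $1/4$ and is independent of Sample A. Since the Horvitz--Thompson estimator based on the true values is unbiased,
\[
\frac1M\sum_j\big[\mu_j(h^{c(j)})-E\{\hat\mu_j(h^{c(j)})\}\big]\ge\frac1{32}.
\]
By the Cauchy--Schwarz inequality, the average of the squared terms is at least $1/1024$. One of the $d$ classes $\{j:c(j)=c\}$ contributes at least $1/(1024d)$ to this average, and we take $h=h^c$. \hfill$\Box$

\subsection{Proof for Theorem \ref{thm:fast}}

Fix the list. The Golden--Thompson inequality states that $\tr(e^{\Omega+\Gamma})\le\tr(e^\Omega e^\Gamma)$ for symmetric matrices \citep{thompson}. Let $\Gamma$ be one increment in Step 2$'$. Then $e^\Gamma$ is the identity outside coordinates $s$ and $N+t$. On these two coordinates, its diagonal entries are $e^{-\theta^2/2}\cosh(\theta r_{st})\le1$, and its off-diagonal entries are $e^{-\theta^2/2}\sinh(\theta r_{st})$. The diagonal of $e^\Omega$ is positive, and the choice of $m_{st}$ makes $r_{st}(e^\Omega)_{s,N+t}\le0$. Hence $\tr(e^\Omega)$ never increases, and every eigenvalue of $\Omega_N$ is at most $\log L$.

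Let $R$ be the matrix of training residuals, with zero rows for blanks. Then $\Omega_N$ equals $\theta\left(\begin{smallmatrix}0&R\\R^\top&0\end{smallmatrix}\right)$ minus a diagonal matrix with entries in $[0,\theta^2L/2]$. The operator norm of $R$ therefore satisfies $\theta\|R\|_{\rm op}\le\log L+\theta^2L/2$, which gives $\|R\|_{\rm op}^2\le2L\log L$.

The proof of Lemma~\ref{lem:transfer} uses only that rule $s$ is determined by $I_1,\ldots,I_{s-1}$, that its predictions lie in $[0,1]$, and that units are imputed independently by a uniformly chosen rule. It therefore applies here. As $E\|R^\top w\|^2\le2bL\log L$ and $\log L>1$,
\begin{equation}
\sum_{t=1}^TE\{e_t(h)^2\}\le4bL\log L+2Tb+\frac T{4N}\le\frac{37\log L}\kappa\Big(1+\frac TN\Big).\label{eq:fast}
\end{equation}

Now draw $j$ from $q$ and insert it at the random position $t$. The resulting list consists of $T=p+1$ independent draws from $q$, and is independent of $t$. The imputation error for $j$ is $e_t(h)$ if $j$ was not measured, and is zero otherwise. Its mean square is thus at most (\ref{eq:fast}) divided by $T$. Adding the design variance, as in the proof of Theorem~\ref{thm:main}, gives the result. \hfill$\Box$

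\end{document}
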